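# Sigsoftmax in Cross Entropy: Tight Analysis of the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigsoftmax is an output activation function designed to break the softmax bottleneck: with hidden dimension $d$, its log-probability vectors can span more than $d+1$ dimensions. Later work implies that their rank is generically almost full. However, high rank only prevents softmax from matching sigsoftmax exactly, and gives no estimate of the loss in cross entropy. In this paper, we determine the worst-case loss up to a constant factor. On a vocabulary of size $M$, the best softmax of dimension $r$ loses $\Theta(\log M\log d/\log r)$ nats against a sigsoftmax of dimension $d$. This holds for each fixed $\varepsilon>0$ whenever $\exp(C_\varepsilon(\log\log M)^3)\le d\le r\le M^{1-\varepsilon}$. Thus a sigsoftmax of dimension $M^{o(1)}$ can outperform every softmax of dimension $M^{1-\varepsilon}$ by an unbounded factor in perplexity. No activation function whose logarithm has slopes between two positive constants gains more, up to a constant factor.

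## 1 Introduction

A neural language model usually predicts one of $M$ words by applying softmax to a linear image of a $d$-dimensional hidden vector. Its log-probability vectors then lie in a space of dimension $d+1$. Yang et al. [20] called this restriction the softmax bottleneck. Kanai et al. [9] introduced sigsoftmax, which has the same parameters as softmax, and proved that its log-outputs can escape every space of dimension $d+1$. A theorem of Madden and Thrampoulidis [13] implies that their rank is generically within one of the maximum.

However, language models are trained and evaluated by cross entropy, and a matrix of full rank can be very close to a matrix of low rank. Indeed, Parthiban et al. [16] found only a weak empirical correlation between rank and perplexity. The rank theorems leave open whether a moderately wider softmax can imitate sigsoftmax with negligible loss.

In this paper, we measure the distance from the range of sigsoftmax to the range of a wider softmax in Kullback–Leibler (KL) divergence. We show that (i) a softmax of dimension $r$ can always come within $O(\log M\log d/\log r)$ of a sigsoftmax of dimension $d$, and (ii) this order is attained for all $d\le r\le M^{1-\varepsilon}$, once $d$ exceeds a quasi-polynomial in $\log M$. The lower bound lets softmax choose new weights and hidden vectors, with no restriction on their norms. Our results are asymptotic and concern the worst case; we report no experiments.

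## 2 Preliminaries

### 2.1 Softmax and sigsoftmax

A function $g:\mathbb R\to(0,\infty)$ defines the output function
$$[\boldsymbol f_g(\boldsymbol z)]_i=\frac{g(z_i)}{\sum_{j=1}^M g(z_j)},\qquad \boldsymbol z\in\mathbb R^M .$$
Softmax $\boldsymbol f_s$ uses $g(z)=e^z$. Sigsoftmax $\boldsymbol f$ uses $g(z)=e^z\sigma(z)=e^{2z}/(1+e^z)$, where $\sigma$ is the sigmoid. Unless stated otherwise, $g$ denotes this second function. It satisfies
$$1\le(\log g)'\le 2,\qquad \tfrac12e^{\min(z,2z)}\le g(z)\le e^{\min(z,2z)}. \tag{1}$$
The input has the form $\boldsymbol z=\boldsymbol W\boldsymbol h$ with $\boldsymbol W\in\mathbb R^{M\times d}$, so it lies in a space of dimension at most $d$. A bias adds at most one dimension. Logarithms are natural, and $L=\log M$.

### 2.2 Softmax bottleneck

The statement that we strengthen is the following.

**Theorem 1** (Kanai et al. [9, Theorems 2 and 3]). *For every $d$-dimensional space $S\subseteq\mathbb R^M$, the set $\log\boldsymbol f_s(S)$ spans at most $d+1$ dimensions. There are $M$, $d$ and $S$ for which $\log\boldsymbol f(S)$ spans more than $d+1$ dimensions.*

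The second assertion is proved by an example with $M=3$ and $d=1$.

### 2.3 Related work

Ganea et al. [6] studied how learnable monotonic nonlinearities increase rank. They also expressed the best cross entropy of softmax with fixed weights as a maximum-entropy problem. Madden and Thrampoulidis [13] proved that a non-polynomial analytic function, applied entrywise to a generic low-rank matrix, gives full rank. This applies to $\log g$, and normalization lowers the rank by at most one. Golowich et al. [8] measured the KL error of low-rank approximations to the logits of trained models. These studies do not give the size of the gap between sigsoftmax and softmax.

Our proofs use several existing ideas. Bounding rank by polynomial approximation is standard; see Alon [1]. Turning a dual polynomial into a matrix lower bound is the approach of Sherstov [18], and our dual polynomial is in the style of Špalek [19]. Our use of Lewis weights [10] follows their use in $\ell_1$ sampling [3]. Malykhin [14] showed that independence prevents low-dimensional approximation in $L_1$, which is the principle behind Sec. 3.3. Encoding constraints by divisibility, masking with random multiples of the modulus, and checking a sum by a polynomial identity come from zero-knowledge proofs [7, 2]. Hiding a value in an inner product is used in leakage-resilient cryptography [4, 5].

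## 3 Proposed analysis

### 3.1 The softmax bottleneck in cross entropy

We take the outputs of sigsoftmax as the true distributions and optimize the entire softmax layer.

**Definition 1.** The cross-entropy gap of an activation function $g$ is
$$\Delta_g(M,d,r)=\sup_{\boldsymbol z_1,\dots,\boldsymbol z_N}\ \inf_{\dim V\le r}\ \frac1N\sum_{x=1}^N\ \inf_{\boldsymbol v\in V}\mathrm{KL}\big(\boldsymbol f_g(\boldsymbol z_x)\,\|\,\boldsymbol f_s(\boldsymbol v)\big).$$
The supremum is over finite families in $\mathbb R^M$ spanning at most $d$ dimensions, and $V$ is a subspace of $\mathbb R^M$. For sigsoftmax we write $\Delta$.

Average KL divergence is excess cross entropy, so $e^\Delta$ is the worst-case ratio of perplexities. Our main result is as follows.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon<1$, let $M$ be sufficiently large in terms of $\varepsilon$, and suppose that*
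$$\exp\!\big(C\varepsilon^{-2}(\log\log M)^3\big)\le d\le r\le M^{1-\varepsilon}.$$
*Then*
$$c\,\varepsilon^2\,\frac{\log M\,\log d}{\log r}\ \le\ \Delta(M,d,r)\ \le\ 800\,\frac{\log M\,\log d}{\log r}.$$

Since $\boldsymbol f_s(\log\boldsymbol p)=\boldsymbol p$, the lower bound gives a range of log-sigsoftmax that lies in no $r$-dimensional space. Beyond Theorem 1 and the generic-rank theorem, it also gives the optimal order of the distance from all such spaces. Two cases illustrate this for fixed $\varepsilon$.

- If $r=d^{O(1)}$, the gap is $\Theta(\log M)$. This is a constant fraction of the largest loss that uniform guessing can incur.
- If $r=\lfloor M^{1-\varepsilon}\rfloor$, the gap is still $\Theta(\log d)$, so the perplexity ratio is $d^{\Theta(1)}$. At $r=M-1$ the gap is zero.

We prove the upper bound in Sec. 3.2 and the lower bound in Secs. 3.3 and 3.4.

### 3.2 Approximation by a wider softmax

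The upper bound holds for a whole class of activation functions.

**Theorem 3.** *Let $g$ be any positive function such that all difference quotients of $\log g$ lie in $[1,\Lambda]$. For every integer $k\ge1$ with $\binom{d+k}{k}-1\le r$,*
$$\Delta_g(M,d,r)\le 88\Lambda(1+L/k).$$
*In particular, $\Delta_g(M,d,r)\le400\Lambda L\log d/\log r$ for $2\le d\le r\le M$.*

*Proof.* Let $V$ be spanned by the monomials of degrees $1,\dots,k$, evaluated at the rows of $\boldsymbol W$. Then $\dim V\le r$. Up to an additive constant, $V$ contains every entrywise polynomial of degree at most $k$ in $\boldsymbol z=\boldsymbol W\boldsymbol h$.

Fix $\boldsymbol z$ and put $\boldsymbol p=\boldsymbol f_g(\boldsymbol z)$, $z^*=\max_i z_i$ and $t_i=z^*-z_i$. Let $F(t)=\log g(z^*-t)-\log g(z^*)$, so that $-\Lambda t\le F(t)\le-t$ for $t\ge0$. Since $p_i\le e^{-t_i}$, we have $\Pr_{i\sim\boldsymbol p}[t_i>L+a]\le e^{-a}$ for $a\ge0$. Hence
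$$(\mathbb E_{\boldsymbol p}\,t_i^k)^{1/k}\le L+(k!)^{1/k}\le L+k .$$

Put $I=8(L+k)$. By Jackson's theorem for Lipschitz functions [17], some polynomial $R$ of degree at most $k$ satisfies $|R-F|\le3\Lambda I/k$ on $[0,I]$. In particular, $|R|\le4\Lambda I$ there. Chebyshev's growth bound [17] then gives $|R(t)|\le4\Lambda I(4t/I)^k$ for $t\ge I$. Thus, for all $t\ge0$,
$$|R(t)-F(t)|\le E(t):=3\Lambda I/k+5\Lambda I(4t/I)^k .$$
The polynomial $Q=R-E$ satisfies $0\le F-Q\le2E$. The softmax with logits $Q(t_i)$ therefore has divergence
$$\mathbb E_{\boldsymbol p}[F-Q]+\log\mathbb E_{\boldsymbol p}e^{Q-F}\le \frac{6\Lambda I}{k}+10\Lambda I\,2^{-k}\le\frac{11\Lambda I}{k}.$$
This is the first claim. For the second, take $k=\max(1,\lfloor\log r/\log d\rfloor-1)$. Then $d+\dots+d^k\le r$ and $k\ge\log r/(3\log d)$. The additive term is absorbed because $L\log d/\log r\ge\log2$. ∎

By Eq. (1), sigsoftmax has $\Lambda=2$, which gives the upper bound of Theorem 2. Rescaling the input shows that only the ratio of the largest to the smallest slope matters. Hence, in the range of Theorem 2, sigsoftmax has the largest order of gap among activation functions with bounded slope ratio.

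Theorem 3 also shows that Theorem 2 needs some lower bound on $d$. For $d=k=\lfloor L/4\rfloor$ and $r=\lfloor\sqrt M\rfloor$, it gives $\Delta=O(1)$, although $L\log d/\log r\to\infty$.

### 3.3 Sufficient properties for a large gap

From now on, we assume the hypotheses of Theorem 2. Put $\eta=\varepsilon/16$, and let $\ell$ be the least even integer with $\ell\ge1/\eta$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $o(\cdot)$ refers to $M\to\infty$ with $\varepsilon$ fixed.

Let $\mathcal X$ be a finite set of contexts and $\mathcal Y$ a finite set of candidate words, both uniformly distributed. We seek logits $Z:\mathcal X\times\mathcal Y\to\mathbb R$, a witness $\Psi:\mathcal X\times\mathcal Y\to\mathbb R$ and a large number $s$. Write
$$w=\frac{g(Z)}{\mathbb E\,g(Z)},\qquad \Gamma(y_1,\dots,y_j)=\mathbb E_x\prod_{i=1}^j\Psi(x,y_i).$$
We require five properties.

**Low rank.** The matrix $Z$ has rank at most $d$, and $\log|\mathcal X|=O(L^2)$.

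**Homogeneous.** Conditioning on a value of $x$, or on a value of $y$, does not change the law of the pair $(Z,\Psi)$.

**Bounded density.** Everywhere, $\Omega(1)\le w\le M^\eta$, $|\Psi|=O(w)$ and $|\Psi|\le M^\eta$.

**Correlated.** $|\mathbb E[\Psi\log w]|\ge s-O(1)$.

**Almost independent.** $\mathbb E_{y_1,y_2}|\Gamma(y_1,y_2)|\le r^{-16\ell}$. Moreover, $\mathbb E_{y_1}|\Gamma(y_1,\dots,y_\ell)|\le r^{-8\ell}M^{\eta\ell}$ for all fixed $y_2,\dots,y_\ell$.

The witness correlates with the true log-probabilities. The last property prevents it from correlating with those of a softmax of dimension $r$.

**Theorem 4.** *If $Z$ and $\Psi$ have these five properties, then $\Delta(M,d,r)\ge\Omega(s)-O(1)$.*

*Proof.* First, we choose the vocabulary. Sample $y_1,\dots,y_M$ independently, and write $w_{xi}=w(x,y_i)$ and $\Psi_{xi}=\Psi(x,y_i)$. Call an $\ell$-tuple of indices *unpaired* if some index occurs in it exactly once. By Markov's inequality, with probability at least $1/2$ we have both
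$$\sum_{i\ne j}|\Gamma(y_i,y_j)|\le4M^2r^{-16\ell},\qquad \sum_{\text{unpaired}}|\Gamma(y_{i_1},\dots,y_{i_\ell})|\le4M^{\ell+\eta\ell}r^{-8\ell}. \tag{2}$$
By homogeneity and Hoeffding's inequality, all averages $\bar w_x=\frac1M\sum_iw_{xi}$ lie in $[\frac12,\frac32]$, except with probability at most $2|\mathcal X|\exp(-M^{1-2\eta}/2)=o(1)$. Fix a vocabulary satisfying all these conditions. The logits $Z(x,y_i)$ have rank at most $d$, and their sigsoftmax is $p_{xi}=w_{xi}/(M\bar w_x)$.

Next, take any $V$ with $\dim V\le r$ and any $\boldsymbol v_x\in V$. Put $\boldsymbol p'_x=\boldsymbol f_s(\boldsymbol v_x)$ and $D_x=\mathrm{KL}(\boldsymbol p_x\|\boldsymbol p'_x)$. We may assume $D_x\le L$, since $\boldsymbol v_x=\boldsymbol 0$ achieves this. The vector with entries $F_{xi}=\log(M\bar w_xp'_{xi})$ belongs to $V'=V+\mathbb R\boldsymbol 1$. Since $\sum_ip_i|\log(p_i/p_i')|\le\mathrm{KL}(\boldsymbol p\|\boldsymbol p')+2$, we obtain
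$$\frac1M\sum_iw_{xi}|\log w_{xi}-F_{xi}|\le\tfrac32(D_x+2),\qquad \frac1M\sum_i|F_{xi}|=O(L). \tag{3}$$
The second bound follows from the first and bounded density.

By Lewis's theorem ([10]; see [3, Corollary 3.4] with $p=1$), there are vectors $\boldsymbol a_i\in\mathbb R^{\dim V'}$ such that
$$V'=\{(\langle\boldsymbol a_i,\boldsymbol h\rangle)_{i=1}^M:\boldsymbol h\in\mathbb R^{\dim V'}\},\qquad\sum_i\frac{\boldsymbol a_i\boldsymbol a_i^T}{\|\boldsymbol a_i\|}=\boldsymbol I. \tag{4}$$
They are nonzero because $\boldsymbol 1\in V'$. Taking traces gives $\sum_i\|\boldsymbol a_i\|\le2r$. Call $i$ *light* if $\|\boldsymbol a_i\|\le\vartheta:=2rL/M$. At most $M/L$ indices are not light. Put $\hat{\boldsymbol a}_j=\boldsymbol a_j/\|\boldsymbol a_j\|$ and
$$\Xi_x=\max_j\Big|\sum_{i\text{ light}}\Psi_{xi}\langle\boldsymbol a_i,\hat{\boldsymbol a}_j\rangle\Big| .$$
Eq. (4) implies $F_{xi}=\sum_jF_{xj}\langle\boldsymbol a_i,\hat{\boldsymbol a}_j\rangle$. Hence, by Eq. (3),
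$$\Big|\frac1M\sum_{i\text{ light}}\Psi_{xi}F_{xi}\Big|\le O(L)\,\Xi_x. \tag{5}$$

We claim that $\mathbb E_x\Xi_x=o(1/L)$. If $r\le M^{1/4}$, Eq. (2) and $r\ge L$ give
$$\mathbb E_x\Xi_x^2\le\mathbb E_x\Big\|\sum_{i\text{ light}}\Psi_{xi}\boldsymbol a_i\Big\|^2\le\vartheta^2\big(M^{1+2\eta}+4M^2r^{-16\ell}\big)=o(L^{-2}).$$
If $r>M^{1/4}$, fix $j$ and put $b_i=\langle\boldsymbol a_i,\hat{\boldsymbol a}_j\rangle$ for light $i$ and $b_i=0$ otherwise. Eq. (4) gives $\sum_ib_i^2\le\vartheta\le M^{-\varepsilon/2}$. Expand $\mathbb E_x(\sum_ib_i\Psi_{xi})^\ell$. By Eq. (2), the unpaired tuples contribute at most $4M^{\eta\ell-\ell}$. Every other tuple partitions the $\ell$ positions into blocks of equal indices, each of size at least two. There are at most $\ell^\ell$ partitions, and each contributes at most $M^{\eta\ell}\vartheta^{\ell/2}$. Summing over $j$ gives
$$\mathbb E_x\Xi_x\le(\ell^\ell+4)^{1/\ell}M^{1/\ell+\eta-\varepsilon/4}=O(\ell M^{-\varepsilon/8}),$$
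which proves the claim.

Finally, by homogeneity, $\mathbb E_x[\Psi_{xi}\log w_{xi}]=\mathbb E[\Psi\log w]$ for every $i$. Sum over the light indices and write $\log w=(\log w-F)+F$. Eqs. (3) and (5), with $|\Psi|=O(w)$, give
$$(1-1/L)(s-O(1))\le O(\mathbb E_xD_x+2)+o(1).$$
Therefore $\mathbb E_xD_x\ge\Omega(s)-O(1)$. ∎

### 3.4 Construction of the logits

By Eq. (1), $\log g(st)=\frac s2(3t-|t|)+O(1)$. The term $|t|$ is hard to approximate by polynomials of low degree. To make this affect cross entropy, we need suitable probability mass at each logit level $st$, $t=-k,\dots,k$. The number of words at level $t$ must therefore compensate for $g(st)$, while the mechanism producing these numbers must not reveal $|t|$ to softmax. We obtain the numbers as solution counts of a masked system of polynomial congruences.

**Parameters.** Let $k=2^B$ be the least power of two with $k\ge8000\,\ell\log r/\log d$. For large $M$ we have $k\le L$. The system below has $G=O(\log k)$ polynomial components, where $G$ depends only on $k$. Let $m$ be the least power of two with $m\ge Gk$.

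Linnik's theorem [12] bounds the least prime congruent to $1$ modulo $a$ by $a^{O(1)}$. Apply it to the least power of two $a\ge L^{10}$. This gives a prime $q$ with $L^{10}<q\le L^{O(1)}$ and $m\mid q-1$.

All polynomials below are over $\mathbb F=\mathbb F_q$. Choose $\gamma\in\mathbb F$ of order $m$ and a nonsquare $\xi\in\mathbb F$. Since $m$ is a power of two and $q\equiv1\pmod4$, the polynomial $P=X^m-\xi$ is irreducible [11, Theorem 3.75].

Let $\delta_0$ be the largest power of two with $k\delta_0\log q\le c_0\eta L$, where $c_0>0$ is a small absolute constant. We have $\delta_0\ge1$ because $k\log q=o(L)$. Set
$$s=\delta_0\log q=\Omega(\varepsilon^2L\log d/\log r). \tag{6}$$
For $0\le b\le B+1$, put $\delta_b=2^b\delta_0$ and $j_b=\max(1,\delta_b/m)$, and choose $\zeta_b\in\mathbb F$ of order $\max(1,m/\delta_b)$.

**A summation identity.** Fix $H\subset\mathbb F$ with $|H|=2k$, and write $N_J=\prod_{h\in J}(X-h)$ for $J\subseteq H$. There are nonzero $\kappa_h\in\mathbb F$ and a polynomial $K$ of degree less than $m$ such that
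$$\sum_{h\in H}\kappa_h\tau(h)=\text{the constant coefficient of }(K\tau\bmod P) \tag{7}$$
whenever $\deg\tau\le2k+m-2$.

Indeed, these $\tau$ form a space of dimension $2k+m-1$. Their $2k$ values on $H$ and their $m$ coefficients modulo $P$ thus satisfy a nontrivial linear relation. If one value is omitted, the rest are independent by the Chinese remainder theorem, so every $\kappa_h$ is nonzero. Every linear functional on the field $\mathbb F[X]/(P)$ has the form on the right of Eq. (7).

Let $A$ be the polynomial of degree less than $2k$ with $A(h)=\kappa_h^{-2}$ on $H$.

**The system.** The unknowns are a polynomial $\tau$ of degree at most $2k+m-2$ and the following *auxiliary* polynomials:

- $\theta$, $v$, and $\alpha_b,\nu_b,\nu'_b$ for $0\le b\le2B$, each assigned the modulus $P$;
- $\beta_b,\varphi_b$ for $0\le b\le B+1$, each assigned the modulus $P^{j_b}$.

An auxiliary polynomial with modulus $P^j$ has degree at most $(j+1)m$. Abbreviate $\alpha=\sum_b2^b\alpha_b$, and likewise $\nu,\nu',\beta$. We require each of the following expressions to vanish modulo the polynomial on its right:
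$$\begin{aligned}
&\text{(C1)}\quad\tau^2-A&&\bmod N_H,\\
&\text{(C2)}\quad K\tau-2\theta-v(\gamma X)+v(X)&&\bmod P,\\
&\text{(C3)}\quad\theta^2-\alpha^2,\quad\nu(1+\alpha^2)+\nu'-k^2,\quad2\beta-2k-\alpha+3\theta&&\bmod P,\\
&\text{(C4)}\quad\alpha_b^2-\alpha_b,\quad\nu_b^2-\nu_b,\quad(\nu'_b)^2-\nu'_b&&\bmod P,\\
&\text{(C5)}\quad\beta_b^2-\beta_b,\quad(1-\beta_b)\varphi_b,\quad\varphi_b(\zeta_bX)-\varphi_b(X)&&\bmod P^{j_b}.
\end{aligned}$$
For each congruence, introduce a *quotient* polynomial and write the identity
$$\text{expression}=\text{modulus}\times\text{quotient}.$$
The formal degree of an expression is the largest degree of its terms allowed by the degree bounds. The degree bound of the quotient is this formal degree minus the degree of the modulus.

Let $U$ be the vector space of all tuples $u=(u_1,\dots,u_G)$ of unknowns and quotients within their degree bounds, and put $n=\dim U$. A *solution* is a tuple satisfying all the identities.

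Each expression has degree at most three in the unknowns, and each $\beta_b$ or $\varphi_b$ occurs in at most three expressions. Hence $n=O(Gm+k\delta_0)$, and
$$n\log q=O(k\log^3L+c_0\eta L)=O\big((1/C+c_0)\,\varepsilon L\big).$$
We choose $C$ large and $c_0$ small so that
$$q^n\le M^{\eta/2}. \tag{8}$$

For $u\in U$, let $S(u)$ be the fraction of points of $\mathbb F$ at which all the identities hold. Define the *level* of $u$ by
$$t(u)=\#\{h\in H:\kappa_h\tau(h)=1\}-k .$$
Put $\mu=\mathbb E_{u\in U}[g(st(u))\mathbf 1\{u\text{ is a solution}\}]$. This is positive by Lemma 1 in the appendix, so there is a unique $z_0$ with $g(z_0)=\mu$.

Finally, we split each component between the context and the word. Put $\bar c=\lfloor\log d/(27G\log q)\rfloor$, which is at least $24$ for large $M$. Call $\tau$ and the quotients of (C1) and (C2) the *principal* components. Let $c_a=G\bar c$ if $u_a$ is principal, and $c_a=\bar c$ otherwise.

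**Definition 2.** Let $\mathcal X=\mathcal Y$ be the set of tuples $(x_{a,l})_{1\le a\le G,\ 0\le l\le c_a}$ of polynomials with the following degree bounds, except for the rounding specified below. If $u_a$ has degree bound $D$, then $x_{a,0}$ and $y_{a,0}$ have bound $D$. For $l\ge1$, the bound is $D/2$, rounded down for $x_{a,l}$ in $\mathcal X$ and rounded up for $y_{a,l}$ in $\mathcal Y$. Define $u(x,y)\in U$ and the logits by
$$u_a(x,y)=x_{a,0}+y_{a,0}+\sum_{l=1}^{c_a}x_{a,l}\,y_{a,l},\qquad Z(x,y)=z_0+S(u)\big(s\,t(u)-z_0\big),$$
where $u=u(x,y)$.

The next theorem is proved in the appendix.

**Theorem 5.** *For the logits of Definition 2, there is a witness $\Psi$ such that all five properties of Sec. 3.3 hold, with $s$ given by Eq. (6).*

*Proof of Theorem 2.* The upper bound follows from Theorem 3. Theorems 4 and 5 give $\Delta\ge\Omega(s)-O(1)$. By Eq. (6), $s=\Omega(\varepsilon^2\log d)\to\infty$, so $\Delta=\Omega(s)$. Eq. (6) now gives the lower bound. ∎

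## 4 Conclusion

We determined the order of the worst-case advantage of sigsoftmax over a wider softmax in cross entropy. The advantage is $\Theta(\log M\log d/\log r)$, and it persists up to $r=M^{1-\varepsilon}$. Polynomial features of the word vectors are thus an optimal way, up to a constant factor, for softmax to imitate sigsoftmax. The formula can fail when $d$ is of order $\log M$. The range between that order and $\exp(O((\log\log M)^3))$ remains open, as does the size of the gap on natural language.

# Appendix

## A Proof of Theorem 5

We first count the solutions and define the witness. We then show that its Fourier coefficients of low rank vanish, and verify the five properties.

### A.1 Number of solutions

Congruence (C1) says that $T_h:=\kappa_h\tau(h)\in\{-1,1\}$ for every $h\in H$. In that case, $\sum_hT_h=2t$, where $t$ is the level. Each sign vector $T$ corresponds to $q^{m-1}$ polynomials $\tau$.

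**Lemma 1.** *Each $\tau$ of level $t$ satisfying (C1) extends to exactly*
$$C_1\Big(\Big\lfloor\frac{k^2}{1+t^2}\Big\rfloor+1\Big)e^{s(k-\min(t,2t))}$$
*solutions, where $C_1>0$ does not depend on $\tau$ or $t$.*

*Proof.* The quotients are determined by the unknowns. Each auxiliary polynomial enters the congruences only through its residue modulo its assigned modulus, and each residue has $q^{m+1}$ lifts. It therefore suffices to count residues.

The only idempotents modulo $P^j$ are $0$ and $1$. Thus $\alpha,\nu,\nu'$ are binary expansions of integers in $[0,2k^2)$, and $\beta$ is the expansion of an integer in $[0,4k)$. The first congruence of (C3) gives $\theta\equiv\pm\alpha\in\mathbb F$.

On $\mathbb F[X]/(P)$, the map $v\mapsto v(\gamma X)-v(X)$ has kernel $\mathbb F$ and image spanned by $X,\dots,X^{m-1}$. By Eq. (7), (C2) therefore forces $\theta\equiv t$ and leaves $q$ choices of $v$.

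Since $q>k^{10}$, the congruences (C3) now become the integer equations
$$\alpha=|t|,\qquad\nu(1+t^2)+\nu'=k^2,\qquad\beta=k-\min(t,2t)\in[0,3k].$$
They determine $\alpha$ and $\beta$, and leave $\lfloor k^2/(1+t^2)\rfloor+1$ choices of $(\nu,\nu')$.

If $\beta_b\equiv0$, then $\varphi_b\equiv0$. If $\beta_b\equiv1$, then $\varphi_b$ is any residue modulo $P^{j_b}$ invariant under $X\mapsto\zeta_bX$. These residues have as a basis the $X^i$ with $0\le i<j_bm$ and $\zeta_b^i=1$, of which there are $\delta_b$. The $\varphi_b$ thus contribute $q^{\delta_0\beta}=e^{s\beta}$ choices in total. ∎

Let $\varrho_t$ be the probability that a uniform $u\in U$ is a solution of level $t$. Put
$$\pi(t)=\frac{\binom{2k}{k+t}}{\binom{2k}{k}(1+t^2)},\qquad\text{so that}\quad\sum_{t=-k}^k\pi(t)=\Theta(1).$$
By Lemma 1 and Eq. (1), $\varrho_t\,g(st)$ is proportional to $\pi(t)$ within absolute constant factors. These numbers sum to $\mu$, so
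$$\varrho_t\,g(st)=\Theta(\mu\,\pi(t)). \tag{9}$$

### A.2 The witness

**Lemma 2.** *There is $\psi_0:\{-k,\dots,k\}\to\mathbb R$ with $|\psi_0(t)|=O(\pi(t))$ and $\sum_t\psi_0(t)|t|=2$ that is orthogonal to all polynomials of degree at most $k$.*

*Proof.* Let $j=k/2-1$, which is odd and at least $k/4$. Let $\mathsf T_j$ be the Chebyshev polynomial, and put $\Phi(t)=\big(k\,\mathsf T_j(t/k)/(jt)\big)^2$. This is a polynomial of degree $k-4$. Since $|\mathsf T_j(\sin\phi)|=|\sin j\phi|$, we have $\Phi(0)=1$ and $0\le\Phi(t)\le\min(1,16/t^2)$ on $[-k,k]$. Define
$$\omega(t)=(-1)^t\,\Phi(t)\,\frac{\binom{2k-2}{k-1+t}}{\binom{2k-2}{k-1}},\qquad\psi_0(t)=\omega(t+1)-2\omega(t)+\omega(t-1),$$
where $\omega(t)=0$ for $|t|\ge k$.

A finite difference of order $2k-2$ annihilates polynomials of smaller degree. Hence $\omega$ is orthogonal to polynomials of degree at most $k$. Summation by parts gives the same for $\psi_0$, and also gives $\sum_t\psi_0(t)|t|=2\omega(0)=2$. The bound $|\psi_0|=O(\pi)$ follows from the bound on $\Phi$, Pascal's rule applied twice, and $\binom{2k}{k}\le4\binom{2k-2}{k-1}$. ∎

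Set $\psi(u)=\psi_0(t)/\varrho_t$ if $u$ is a solution of level $t$, and $\psi(u)=0$ if $u$ is not a solution. The witness is
$$\Psi(x,y)=\psi(u(x,y)).$$

### A.3 Fourier coefficients

We identify polynomials of degree at most $D$ with the space $R_D$ of homogeneous forms of degree $D$ in $\mathbb F[X,Y]$. Components are homogenized at their degree bounds, moduli at their degrees, and identities at their formal degrees. If $N$ and $Q$ are coprime forms, a dimension count gives
$$NR_{D-\deg N}+QR_{D-\deg Q}=R_D\qquad\text{for }D\ge\deg N+\deg Q-1. \tag{10}$$
The *rank* of a linear functional $\chi:R_D\to\mathbb F$ is the rank of the bilinear form $(x,y)\mapsto\chi(xy)$ on $R_{\lfloor D/2\rfloor}\times R_{\lceil D/2\rceil}$. The next lemma is a weak form of Sylvester's classical theory of apolarity.

**Lemma 3.** *If $\chi$ has rank $\rho$, there is a nonzero form $Q$ of degree $2\rho$ such that $\chi$ vanishes on all multiples of $Q$ in $R_D$. At most $q^{5\rho}$ functionals have rank $\rho$.*

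*Proof.* Let $I\subseteq R_{\lfloor D/2\rfloor}$ be the left kernel, which has codimension $\rho$. If $I=0$, then $2\rho>D$ and any $Q$ works.

Otherwise, let $Q_0=\gcd(I)$. Comparing dimensions gives $\deg Q_0\le\rho$. The forms in $I/Q_0$ have no common factor, so their span over the algebraic closure contains two coprime forms. By Eq. (10), the products of $I/Q_0$ with $R_{\lceil D/2\rceil}$ span $R_{D-\deg Q_0}$ over the closure, and hence over $\mathbb F$. Thus $\chi$ vanishes on the multiples of $Q_0$. Multiply $Q_0$ by a power of $Y$ to obtain $Q$.

Only $\chi=0$ has rank zero. For $\rho\ge1$, there are at most $q^{2\rho+1}$ choices of $Q$ and at most $q^{2\rho}$ functionals for each. ∎

Write $\mathrm e(a)=\exp(2\pi\sqrt{-1}\,a/q)$, and expand $\psi(u)=\sum_\chi\hat\psi(\chi)\mathrm e(\chi(u))$ over the linear functionals $\chi=(\chi_1,\dots,\chi_G)$ on $U$. If $\chi_a$ has rank $\rho_a$, put $\operatorname{rk}\chi=\sum_ac_a\rho_a$.

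**Lemma 4.** *If $\operatorname{rk}\chi\le G\bar ck/4$, then $\hat\psi(\chi)=0$.*

*Proof.* The principal ranks sum to at most $k/4$, and all ranks sum to at most $Gk/4\le m/4$. Take $Q_a$ from Lemma 3, so that $\chi_a(u_a)$ depends only on $u_a\bmod Q_a$. Let $Q$ be the product of all the $Q_a$, and let $Q'$ be the product of the three principal ones. Then $\deg Q\le m/2$ and $\deg Q'\le k/2$. In particular, $Q$ is coprime to $P$. Put $J=\{h\in H:(X-hY)\mid Q'\}$, so that $|J|\le k/2$.

Each auxiliary polynomial occurs with at most one nontrivial substitution $X\mapsto\zeta X$; take $\zeta=1$ if there is none. Write $Q^\zeta=Q(\zeta^{-1}X,Y)$. We claim that, on solutions, $\chi(u)$ is determined by
$$\tau\bmod Q'N_J\quad\text{and}\quad\text{each auxiliary polynomial modulo its }QQ^\zeta. \tag{11}$$
Suppose that two solutions agree in these data. Then each unknown $u_a$ agrees modulo $Q_a$. If $u_a$ is the quotient of a congruence modulo $P^j$, the two expressions agree modulo $Q_a$, because $\tau$ occurs only when $u_a$ is principal. Cancelling $P^j$ shows that the quotients agree modulo $Q_a$. In (C1), the expressions agree modulo $Q'N_J$. Since $N_{H\setminus J}$ is coprime to $Q'$, the quotients agree modulo $Q'$. This proves the claim.

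Now choose a uniform solution with a given sign vector $T$. Condition on $\tau$ and on the residues of the auxiliary polynomials modulo their assigned moduli. The auxiliary polynomials are then independent and uniform on cosets of the spaces $P^jR_m$. Each $QQ^\zeta$ has degree at most $m$ and is coprime to $P$, since both of its factors are. By Eq. (10), the auxiliary data in (11) are therefore jointly uniform and independent of $\tau$.

By Lemma 1, $\tau$ given $T$ is uniform on a coset of $N_HR_{m-2}$. Apply Eq. (10) to $N_{H\setminus J}$ and $Q'$ in degree $2k+m-2-|J|$. It shows that $\tau\bmod Q'N_J$ is uniform among the classes with the prescribed values on $J$. Hence $\mathbb E[\mathrm e(-\chi(u))\mid T]$ depends only on $(T_h)_{h\in J}$.

We finish by symmetrization [15]. Among solutions of level $t$, the vector $T$ is uniform subject to having $k+t$ positive entries. A product of $i$ distinct indicators $\mathbf 1\{T_h=1\}$ has mean $\binom{k+t}{i}/\binom{2k}{i}$. Thus the mean of $\mathrm e(-\chi(u))$ over solutions of level $t$ is a polynomial in $t$ of degree at most $|J|$. Its inner product with $\psi_0$ equals $\hat\psi(\chi)$, which is zero by Lemma 2. ∎

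### A.4 Verification of the properties

**Low rank.** For $e\in\mathbb F$, let $I_e$ indicate that all identities hold at $X=e$. The matrix $Z$ is a linear combination of $1$, the $I_e$, and the products $I_e\mathbf 1\{\kappa_h\tau(h)=1\}$. There are at most $q^3$ of these functions.

A context consists of $\sum_a(c_a+1)\le8G\bar c$ polynomials. Each function depends on the context only through at most three values of each polynomial, so its matrix has at most $q^{24G\bar c}$ distinct rows. Hence $\operatorname{rank}Z\le q^{27G\bar c}\le d$. Also, $\log|\mathcal X|\le(G\bar c+1)n\log q=O(L^2)$.

**Homogeneous.** The terms $x_{a,0}$ and $y_{a,0}$ make $u(x,y)$ uniform on $U$ when either argument is fixed. Both $Z$ and $\Psi$ are functions of $u$.

**Bounded density.** On a solution, $S=1$ and $Z=st$. On any other tuple, some identity of degree at most $2n$ fails, so $S\le2n/q=O(L^{-9})$. We have $sk\le L$ and $q^{-n}/2\le\mu\le e^L$, so Eqs. (1) and (8) give $|z_0|=O(L)$. Thus $|Z-z_0|\le1$ off the solutions. It follows that $\mathbb E\,g(Z)=\Theta(\mu)$, and that $w=\Theta(1)$ off the solutions.

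On solutions of level $t$, Eq. (9) gives $w=\Theta(\pi(t)/\varrho_t)$. Hence $|\Psi|=O(w)$. The quotient of (C1) has at least $2k$ coefficients, all determined by $\tau$ on a solution, so $\varrho_t\le q^{-2k}$. Since $\pi(t)\ge4^{-k}/(1+k^2)$, we obtain $w=\Omega(1)$. Finally, $\mathbb Ew=1$ implies $w\le q^n\le M^{\eta/2}$, and therefore $|\Psi|\le M^\eta$.

**Correlated.** On solutions, $\log w=\frac s2(3t-|t|)-\log\mathbb E\,g(Z)+O(1)$. By Lemma 2,
$$\mathbb E[\Psi\log w]=-\frac s2\sum_t\psi_0(t)|t|+O(1)=-s+O(1).$$

**Almost independent.** We have $|\hat\psi(\chi)|\le\sum_t|\psi_0(t)|=O(1)$. By Eq. (8), $\sum_\chi|\hat\psi(\chi)|\le M^\eta$. Lemma 3 and $c_a\ge24$ give
$$\sum_\chi q^{-\operatorname{rk}\chi/4}\le\prod_{a=1}^G\sum_{\rho\ge0}q^{5\rho-c_a\rho/4}\le(1+2/q)^G=O(1).$$
Since $q^{G\bar c}\ge d^{1/54}$, Lemma 4 and the choice of $k$ imply
$$\lambda:=\sum_\chi|\hat\psi(\chi)|\,q^{-\operatorname{rk}\chi/2}=O(q^{-G\bar ck/16})=O(d^{-k/864})\le r^{-8\ell}. \tag{12}$$

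Let $x'$ and $y'$ list the coefficients of the $x_{a,l}$ and $y_{a,l}$ with $l\ge1$, and put $x_0=(x_{a,0})_a$ and $y_0=(y_{a,0})_a$. Then
$$\chi(u(x,y))=\chi(x_0)+\chi(y_0)+x'^{\,T}\boldsymbol A_\chi y',$$
where $\boldsymbol A_\chi$ is block diagonal and has rank $\operatorname{rk}\chi$. Expanding each factor of $\Gamma$ and averaging over $x'$ gives
$$|\Gamma(y_1,\dots,y_j)|\le\sum_{\chi^1,\dots,\chi^j}\ \prod_{i=1}^j|\hat\psi(\chi^i)|\cdot\mathbf 1\Big\{\sum_{i=1}^j\boldsymbol A_{\chi^i}y'_i=0\Big\}.$$
When $y_i$ is uniform and the other words are fixed, the event has probability at most $q^{-\operatorname{rk}\chi^i}$.

For $j=2$, use the larger of the two ranks, which is at least their average. This gives $\mathbb E_{y_1,y_2}|\Gamma|\le\lambda^2\le r^{-16\ell}$. For $j=\ell$, use $i=1$. This gives $\mathbb E_{y_1}|\Gamma|\le\lambda M^{\eta(\ell-1)}\le r^{-8\ell}M^{\eta\ell}$.

All five properties hold, which proves Theorem 5. ∎
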